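# The Price of Consensus in Learning Multi-agent Behaviors from Distributed Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Several learners watch independent streams of demonstrations by one team of experts, whose reward function and hard constraints are unknown. This paper asks what it costs the learners to agree on a policy that they can execute together. Suppose that the reward and the cost are linear in $d$ features and that the learners have the same exact planning oracle. We give a deterministic algorithm, using a precomputed table of seeds and **no communication**, whose expected regret, constraint violation, and number of disagreements over $N$ iterations are all $\tilde O(d^{4/3}N^{2/3})$. The exponent $2/3$ is optimal, even with shared randomness. In games with large action sets, it is optimal even if only the violation is counted. Shared randomness and $O(\log N)$ broadcast bits in total reduce the violation to $\tilde O(d^4)$ plus the network delay. Linearity cannot simply be dropped. For a smooth $d$-parameter cost family, in a game with exponentially long actions, one demonstration suffices for a single learner, while two learners need exponentially many demonstrations or communicated bits.

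## 1 Introduction

Demonstrations of a multi-agent system are often collected at many sites. Inverse reinforcement learning (IRL) [3, 4] turns demonstrations into a policy that does well under the experts' unknown reward, and its constrained version [2, 5] also respects their unknown constraints.

Liu and Zhu [1] study this problem for distributed, streaming data. In their algorithm, MA-BIRDS, every learner solves a reinforcement learning (RL) problem and exchanges parameters at every iteration. The learners reach consensus, and the sum of squared violations is $O(N^\eta)$ for $\eta\in(1/2,1)$. For linear rewards, the squared reward differences obey a bound of the same form. The implied bounds on the unsquared sums have exponents above $3/4$. Non-linear costs are left as future work.

In this model each stream comes from the same experts, so each learner could imitate them alone. What it cannot obviously do alone is choose the same policy as the others. This matters once different learners drive different agents, because two collision-free plans can combine into a collision. We ask how well the learners can do without a network, how little communication improves on that, and whether the answers survive non-linear costs.

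**Related works and our improvements.** Fast rates are known for a single learner in several settings [6, 7, 8, 9]. They do not make separate learners compatible. Compatibility is the subject of zero-shot coordination [10, 11], and its statistical counterpart is replicability [12], which has also been studied in RL [14, 15].

Agreeing with probability $1-\rho$ on an $\epsilon$-accurate estimate of a mean takes about $1/(\epsilon^2\rho^2)$ samples [12, 13]. Agreeing on the experts' feature expectation and then planning therefore gives $N^{3/4}$. We obtain the dependence $1/(\epsilon\rho^2)$. This dependence is known for approximate replicability in realizable classification [16], but here the experts may be stochastic and suboptimal. Agreement at a fixed sample size also requires shared randomness [12, 17]. We show that a common clock can replace it in a stream.

Several tools are borrowed. Our local coordinates come from a barycentric spanner [19] and describe a Macbeath region [18]. Rounding to shifted grids, and the chain argument for lower bounds, follow [12, 17]. Selecting a good shift follows [21], and the seed table follows Newman [20]. Mixing policies to remove bias appears for three-state problems in [9]. Our hypercontractive bound adapts [22, 23].

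**Contribution statement.** There are three contributions.

1. For linear rewards and costs and an exact planning oracle, we achieve $\tilde O(d^{4/3}N^{2/3})$ without communication (Theorems 1 and 2). With shared randomness and $O(\log N)$ broadcast bits, the violation is polylogarithmic in $N$ (Corollary 1).
2. We prove that $2/3$ is the optimal exponent without communication. Two features suffice if disagreements are counted. With $O(\log N)$ features and large action sets, the bound holds for the violation alone (Theorem 3).
3. We construct smooth non-linear costs, on very large action sets, for which safe joint execution needs resources exponential in the number of parameters (Theorem 4).

All proofs are in the Appendix.

## 2 Model

**Experts.** There are $N_E$ cooperative experts in a constrained Markov game. It has a state set $\mathcal S$, a joint action set $\mathcal A=\prod_i\mathcal A^{(i)}$, an initial distribution $P_0$, transitions $P$, a horizon $T$, and a discount factor $\gamma\in(0,1]$. The sets are finite but arbitrarily large, and the state includes the time. For a function $f$ on $\mathcal S\times\mathcal A$, let $J_f(\pi)=E^\pi[\sum_{t=0}^T\gamma^tf(s_t,a_t)]$.

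The experts have a reward $r_E$ and a cost $c_E\ge0$. As in [1], the constraint is hard: their policy satisfies $J_{c_E}(\pi_E)=0$. The upper bounds assume nothing else about $\pi_E$. In the lower bounds, $\pi_E$ is a product policy that is optimal subject to the constraint.

**Assumption 1.** *There is a known map $\psi:\mathcal S\times\mathcal A\to\mathbb R_+^d$, $d\ge2$, with $\sum_t\gamma^t\psi(s_t,a_t)\in[0,1]^d$ on every feasible trajectory. Moreover, $r_E=\theta^\top\psi$ and $c_E=\omega^\top\psi$ for unknown $\theta$ and $\omega\ge0$ with $\|\theta\|_1,\|\omega\|_1\le1$.*

The vector $\psi$ stacks the reward and cost features, and the normalization fixes the units.

**Learners.** There are $N_L$ learners. At iteration $n$, learner $v$ outputs a deterministic joint policy $\pi^{[v]}(n)$ and then observes one trajectory of $\pi_E$. All demonstrations are independent. A stochastic policy is represented by a random choice of a deterministic one. The learners know $n$ and $N_L$, and they receive no feedback from executing their policies.

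**Assumption 2.** *All learners have the same deterministic planning oracle. Given $w\in\mathbb R^d$, it returns an optimal deterministic joint policy $\pi_w$ for the reward $w^\top\psi$, its feature expectation, and the optimal value functions $V_w$ and $Q_w$.*

Values are discounted from time $0$, and arithmetic is exact. The next assumption, which [1] also makes, is needed only for Corollary 1.

**Assumption 3.** *The learners communicate over time-varying directed graphs. For a known $B$, the union of any $B$ consecutive graphs is strongly connected.*

**Notions and Notations.** Let $\mu(\pi)=E^\pi[\sum_t\gamma^t\psi(s_t,a_t)]$, $\mu_E=\mu(\pi_E)$, and $h(w)=\max_\pi w^\top\mu(\pi)$. Define the padded optimality gap

$$\Gamma_\epsilon(w;z)=h(w)-w^\top z+\epsilon\|w\|_1,\qquad \Gamma_\epsilon(w)=\Gamma_\epsilon(w;\mu_E)\ge\epsilon\|w\|_1 .$$

The notation $\tilde O$ hides absolute constants and powers of logarithms of $N$, $d$, $N_L$ and the accuracy parameters. It hides no dependence on $|\mathcal S|$, $|\mathcal A|$, $N_E$ or $T$.

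## 3 Problem Formulation

Each agent is assigned to a learner and follows its own component of that learner's policy. This defines the *team policy* $\pi(n)$. We measure

$$\mathrm{Reg}(N)=\sum_{n=1}^N\big(J_{r_E}(\pi_E)-J_{r_E}(\pi(n))\big),\qquad \mathrm{Vio}(N)=\sum_{n=1}^NJ_{c_E}(\pi(n)),$$

and the number $\mathrm{Dis}(N)$ of iterations $n\le N$ at which the policies $\pi^{[v]}(n)$ are not all identical.

In [1], consensus on policies means that action probabilities are pointwise close. We require the selected policies to coincide, since the team then executes exactly what each learner planned.

## 4 Algorithm and Performance Guarantee

Section 4.1 builds coordinates in which $\mu_E$ can be estimated accurately. Section 4.2 uses them to reach consensus.

### 4.1 Gap-based local coordinates

The learners need not agree on a precise estimate of $\mu_E$. It is enough to agree on a few policies whose feature expectations surround it, and then to mix them with nearly equal weights. The difficulty is that $\mu_E$ may be near the boundary of the achievable set, where there is little room to surround it. Hard constraints create exactly this situation.

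Directions with little room turn out to admit estimators with little variance. For a trajectory $\zeta$, let

$$G_w(\zeta)=\sum_{t=0}^T\big(V_w(s_t)-Q_w(s_t,a_t)\big).$$

**Lemma 1.** *Under $\pi_E$, the mean of $G_w$ is $g=h(w)-w^\top\mu_E$. For any $L>0$, with probability at least $1-2e^{-L}$, the average of $m$ independent copies differs from $g$ by at most $2\sqrt{\|w\|_1gL/m}+\|w\|_1L/m$.*

The next lemma is a standard feature-matching step in the spirit of [3, 4].

**Lemma 2.** *For $z\in\mathbb R^d$ and $\epsilon\in(0,1]$, a deterministic procedure $\mathrm{Match}(z,\epsilon)$ makes $O(d^2\log(d/\epsilon))$ oracle calls and returns one of the following:*

- *a mixture $\pi$ of at most $d+1$ deterministic policies with $\|\mu(\pi)-z\|_\infty\le2\epsilon$;*
- *a vector $w$ with $\Gamma_\epsilon(w;z)<0$.*

Call $x$ *$\epsilon$-centered* if $|w^\top(x-\mu_E)|\le\Gamma_\epsilon(w)/2$ for all $w$.

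**Lemma 3.** *Given only $\epsilon\in(0,1]$ and an $\epsilon$-centered $x$, a deterministic procedure with $\tilde O(d^4)$ oracle calls finds bases $(w_i)$ and $(u_i)$ of $\mathbb R^d$ such that $w_i^\top u_j=\mathbf 1\{i=j\}$ and*

$$\Gamma_\epsilon(w_i)\le2,\qquad |w^\top u_i|\le5\,\Gamma_\epsilon(w)\quad\text{for all } i \text{ and } w.\tag{1}$$

We call these bases the *frame* at $(x,\epsilon)$. By the first inequality and Lemma 1, each coordinate of $\mu_E$ in the frame can be estimated to about $1/\sqrt{\epsilon m}$. By the second, one can move a constant distance along each axis and stay within $O(\epsilon)$ of the achievable set.

### 4.2 Rounding-based consensus

The learners refine a common center in $K$ phases. Let $\epsilon_j=2^{1-j}$, $\epsilon=\epsilon_K$, and $\sigma=1/(20d)$.

---

**Algorithm 1** Behavior inference without communication (run by each learner)

**Input:** $K$, a batch size $m$, and a seed $\xi\in[0,1)^K$

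1. Set $x=(1/2,\dots,1/2)$.
2. For $j=1,\dots,K$:
   - Compute the frame $(w_i,u_i)_{i\le d}$ at $(x,\epsilon_j)$.
   - Read $m$ new demonstrations and set $\hat y_i=h(w_i)-w_i^\top x-\frac1m\sum_\zeta G_{w_i}(\zeta)$.
   - Round $\hat y_i$ to the nearest point $\bar y_i$ of $\sigma(\xi_j+\mathbb Z)$, with ties rounded up.
   - Replace $x$ by $x+\sum_i\bar y_iu_i$.
3. Using the last frame and the final $x$, set $\pi_i^\pm=\mathrm{Match}(x\pm u_i/10,\epsilon)$ and $p_i=\frac12+5d(\hat y_i-\bar y_i)$.

**Output:** the mixture $\hat\pi=\frac1d\sum_i\big(p_i\pi_i^++(1-p_i)\pi_i^-\big)$

---

If a step fails or exceeds its call bound, the learner outputs a fixed default policy.

To execute $\hat\pi$, order its deterministic components by $i$, then by sign, then as Match returned them. Give them consecutive half-open intervals in $[0,1)$ with lengths equal to their weights. Let $\hat\pi(U)$ be the component whose interval contains $U$.

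**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\epsilon=2^{1-K}$ and $\rho,\beta\in(0,1)$. Let the learners share an independent uniform pair $(\xi,U)$. With $Km=\tilde O(d^4/(\epsilon\rho^2))$ demonstrations each and no communication, Algorithm 1 satisfies:*

*(accuracy): with probability at least $1-\beta$, every learner has $J_{c_E}(\hat\pi^{[v]})\le3\epsilon$ and $|J_{r_E}(\hat\pi^{[v]})-J_{r_E}(\pi_E)|\le3\epsilon+\rho$;*

*(consensus): with probability at least $1-\rho-\beta$, all policies $\hat\pi^{[v]}(U)$ are identical.*

In a stream, the learners restart Algorithm 1 whenever $n$ doubles. They cycle through a table of seeds and sweep $U$ over a grid. This removes the shared randomness.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. There is a seed table, independent of $(\theta,\omega,\pi_E)$, with which deterministic learners that never communicate achieve, for all $N$,*

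$$E\big[|\mathrm{Reg}(N)|+\mathrm{Vio}(N)+\mathrm{Dis}(N)\big]=\tilde O\big(d^{4/3}N^{2/3}\big).$$

*Each learner reads each demonstration once and makes $\tilde O(d^4N^{1/3})$ oracle calls.*

The table is not explicit. For a given game, a random table works for all experts simultaneously with probability above $0.9$. Since $\pi_E$ is arbitrary, the bounds on Vio and Dis also hold when the experts' reward is non-linear.

A little communication changes the rate, because one learner can tell the others which seed to use.

**Corollary 1.** *Suppose Assumptions 1–3 hold and the learners share randomness. There is an algorithm in which learner 1 issues $O(\log N)$ bits in expectation, the other learners only relay them, and*

$$E\,\mathrm{Vio}(N)\le\tilde O(d^4)+N_LB,\qquad |E\,\mathrm{Reg}(N)|\le\tilde O(d\sqrt N+d^4)+N_LB,\qquad E\,\mathrm{Dis}(N)=O(\log N).$$

## 5 Lower Bounds

Here there are two agents, and learner $v$ drives agent $v$. The learners know the game and have unlimited computation and unlimited private and shared randomness.

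### 5.1 Linear rewards and costs

**Theorem 3.** *For every $N$ there are games satisfying Assumption 1 in which the following hold for every algorithm without communication.*

*(a) With $d=2$ and two actions per agent, some optimal experts force $E[\mathrm{Vio}(N)+\mathrm{Dis}(N)]\ge N^{2/3}/29$. Moreover, for $\epsilon\le1/4$ and $\rho\le1/24$, guaranteeing expected violation $\epsilon$ and disagreement probability $\rho$ in all such games needs $\Omega(1/(\epsilon\rho^2))$ demonstrations.*

*(b) With two time steps, $d=O(\log(2N))$, and actions of $O(N\log(2N))$ bits, some deterministic optimal experts force $E\,\mathrm{Vio}(N)\ge N^{2/3}/1200$. The same bound holds for $E\,\mathrm{Reg}(N)$ with an unknown reward and no constraints.*

Part (a) counts disagreements at a state that is rarely visited, so they may do little harm. Part (b) counts only harm. Rare observations decide which first move is safe, and the agents must agree on that move in every episode. Hence no bound $\mathrm{poly}(d)N^{2/3-c}$ on the violation, with $c>0$, can hold in all games.

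### 5.2 Non-linear rewards and costs

A *$b$-bit protocol* is an interactive protocol with at most $2^b$ possible transcripts over the $N$ iterations.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For all $d\ge2$ and $N$, there is a one-step game with actions of $2^{d-1}$ bits and a family of costs $c_\omega\in[0,1]$, $\omega\in\mathbb R^d$, $\|\omega\|_2\le1$. The gradients and Hessians of $c_\omega$ in $\omega$ have Euclidean and operator norms at most $C$. If*

$$C(b+2)N\ln(2N)\le2^d,$$

*then for every $b$-bit protocol some deterministic optimal experts force $E\,\mathrm{Vio}(N)\ge N/20$. The same bound holds for $E\,\mathrm{Reg}(N)$ with rewards $r_\theta=-c_\theta$ and no constraints. A single learner driving both agents has no loss after one demonstration.*

These rewards satisfy the smoothness assumption of [1]. Learners that exchange $\mathrm{poly}(d)$ bits per iteration, as finite-precision parameter averaging does, can therefore suffer linear team loss for $2^{\Omega(d)}$ iterations.

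## 6 Discussion and future work

In the linear model with an exact planning oracle, the minimax exponent of regret, violation and disagreement together is $2/3$ when there is no communication. With shared randomness, logarithmically many bits make the violation polylogarithmic. For non-linear costs, smoothness and a small number of parameters are not enough for efficient consensus.

The algorithm learns behaviors and does not identify $\theta$ or $\omega$. Its oracle plans for the joint game, which may be expensive. We do not claim that the dependence on $d$ is optimal. Theorems 3(b) and 4 use long actions, so they do not exclude better violation bounds that grow polynomially with $\log|\mathcal A|$. Approximate oracles and unknown dynamics remain open.

## Appendix A: Proofs for Section 4.1

### A.1 Proof of Lemma 1

Let $\Delta_t=V_w(s_t)-Q_w(s_t,a_t)\ge0$ and $S_t=\sum_{t'\ge t}\Delta_{t'}$. Let $\mathcal F_t$ be the history up to and including $(s_t,a_t)$. The Bellman equation telescopes to

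$$E[S_t\mid\mathcal F_t]=V_w(s_t)-E\Big[\sum_{t'\ge t}\gamma^{t'}w^\top\psi(s_{t'},a_{t'})\,\Big|\,\mathcal F_t\Big].$$

Both terms are inner products of $w$ with points of $[0,1]^d$, so $E[S_t\mid\mathcal F_t]\le\|w\|_1$. Taking $t=0$ gives $EG_w=g$.

We now use the classical energy-inequality argument. By convexity, $S_t^q\le q\sum_{t'\ge t}\Delta_{t'}S_{t'}^{q-1}$. Since $\Delta_{t'}$ is $\mathcal F_{t'}$-measurable, induction on $q$ gives

$$E[S_t^q\mid\mathcal F_t]\le q!\,\|w\|_1^{q-1}E[S_t\mid\mathcal F_t]\le q!\,\|w\|_1^q.$$

In particular, $EG_w^q\le q!\,\|w\|_1^{q-1}g$.

Bernstein's inequality [25, Theorem 2.10] says the following. If independent $X_i$ satisfy $\sum EX_i^2\le\nu$ and $\sum E(X_i)_+^q\le\frac{q!}2\nu c^{q-2}$ for all $q\ge3$, then $\sum(X_i-EX_i)>\sqrt{2\nu L}+cL$ has probability at most $e^{-L}$. Apply it to $\pm G_w$ with $\nu=2m\|w\|_1g$ and $c=\|w\|_1$. ∎

### A.2 Proof of Lemma 2

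If $z\notin[-1,2]^d$, a signed coordinate vector has $\Gamma_\epsilon(w;z)<0$, and we return it.

Otherwise, run the ellipsoid method on the convex function $F(w)=h(w)-w^\top z$ over the unit $\ell_1$ ball, with subgradients $\mu(\pi_w)-z$. On this ball $|F|\le2$. For any convex function bounded by $2$ on this ball, $O(d^2\log(d/\epsilon))$ steps include a feasible query within $\epsilon$ of the minimum value [24, Theorem 2.4].

If a feasible query has $F(w)<-\epsilon$, return it. Otherwise, let $\pi_k$ be the policies returned at the feasible queries. The same run is a valid run for $F'(w)=\max_kw^\top(\mu(\pi_k)-z)$, which has the same values and admits the same subgradients there. Hence $\min F'\ge-2\epsilon$.

By the minimax theorem, $-\min F'$ is the $\ell_\infty$ distance from $z$ to the convex hull of the points $\mu(\pi_k)$. A linear program finds a nearest mixture, and Carathéodory's theorem reduces it to $d+1$ components. ∎

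### A.3 Proof of Lemma 3

Since $x$ is centered, $\frac12\Gamma_\epsilon(w)\le\Gamma_\epsilon(w;x)\le\frac32\Gamma_\epsilon(w)$. We maintain a basis normalized by $\Gamma_\epsilon(w_i;x)=1$, starting from rescaled coordinate vectors. Thus $\Gamma_\epsilon(w_i)\le2$ and $\|w_i\|_1\le2/\epsilon$. The absolute determinant starts at $3^{-d}$ or more. By Hadamard's inequality, it never exceeds $(2/\epsilon)^d$.

Let $(u_i)$ be the dual basis, and call $\mathrm{Match}(x\pm u_i/2,\epsilon)$ for every $i$ and both signs. If a call for index $i$ returns a vector $w$, then $|w^\top u_i|>2\Gamma_\epsilon(w;x)$. Replace $w_i$ by $w/\Gamma_\epsilon(w;x)$ and repeat the calls. Each replacement more than doubles the absolute determinant, so there are at most $d\log_2(6/\epsilon)$ of them. This gives the bound on oracle calls.

At termination every call returns a policy. Therefore $w^\top(x\pm u_i/2)\le h(w)+2\epsilon\|w\|_1$ for all $w$, and

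$$|w^\top u_i|\le2\big(\Gamma_\epsilon(w;x)+\epsilon\|w\|_1\big)\le5\Gamma_\epsilon(w).\qquad∎$$

## Appendix B: Proofs for Section 4.2

### B.1 One run of Algorithm 1

For a confidence parameter $L$, set

$$\kappa=4\sqrt{L/(\epsilon m)},\qquad \bar\rho=80d^2K\kappa.\tag{2}$$

Assume $\bar\rho\le1$. Then $\kappa\le\sigma/2$ and $5d\kappa\le\bar\rho$.

In each phase let $y_i=w_i^\top(\mu_E-x)$, where $x$ is the center at the start of the phase. We use three terms.

- A run is *accurate* if $|\hat y_i-y_i|\le\kappa$ for all $i$ in all phases.
- The *exact run* uses $y_i$ in place of $\hat y_i$. It depends only on the game, $\mu_E$ and $\xi$.
- A seed has *margin $\lambda$* if every $y_i$ in the exact run is farther than $\lambda$ from all midpoints of its grid.

**Lemma 4.**

*(i) For each seed, a run is accurate with probability at least $1-2dKe^{-L}$.*

*(ii) An accurate run never fails, and for all $w$,*

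$$|w^\top(\mu(\hat\pi)-\mu_E)|\le\bar\rho\,\Gamma_\epsilon(w)+2\epsilon\|w\|_1.\tag{3}$$

*(iii) A uniform seed lacks margin $\lambda$ with probability at most $40d^2K\lambda$.*

*(iv) For a seed with margin $\kappa$, all accurate runs have the same centers and frames. They also select the same $\hat\pi(U)$, unless $U$ is within $5\kappa$ of one of at most $4d^2$ points determined by the exact run.*

*Proof.* The initial point is $1$-centered. Suppose phase $j$ starts at an $\epsilon_j$-centered point, and write $g_i=h(w_i)-w_i^\top\mu_E$. By (1), $g_i+\epsilon_j\|w_i\|_1\le2$. Hence $g_i\|w_i\|_1\le1/\epsilon$ and $\|w_i\|_1\le2/\epsilon$.

The demonstrations of this phase are new, so Lemma 1 applies conditionally on the past. Except with probability $2de^{-L}$, all $i$ satisfy

$$|\hat y_i-y_i|\le2\sqrt{L/(\epsilon m)}+2L/(\epsilon m)\le\kappa .$$

Whenever the errors are at most $\kappa$, we have $|\bar y_i-y_i|\le\sigma$. The new center $x'$ satisfies $x'-\mu_E=\sum_i(\bar y_i-y_i)u_i$, so (1) gives

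$$|w^\top(x'-\mu_E)|\le5d\sigma\,\Gamma_{\epsilon_j}(w)=\tfrac14\Gamma_{\epsilon_j}(w)\le\tfrac12\Gamma_{\epsilon_j/2}(w).\tag{4}$$

Thus $x'$ is $\epsilon_{j+1}$-centered, and induction proves (i).

For (ii), let $x'$ be the final center and $z_i^\pm=x'\pm u_i/10$. By (1) and (4), $|w^\top(z_i^\pm-\mu_E)|\le\frac34\Gamma_\epsilon(w)$. So $\Gamma_\epsilon(w;z_i^\pm)\ge0$ for all $w$, and Match must return policies. Also $p_i\in[3/8,5/8]$, and

$$\frac1d\sum_i\big(p_iz_i^++(1-p_i)z_i^-\big)=x'+\sum_i(\hat y_i-\bar y_i)u_i=\mu_E+\sum_i(\hat y_i-y_i)u_i .$$

The rounding error has cancelled. The vector $\mu(\hat\pi)$ is within $2\epsilon$ of this point in $\ell_\infty$, so (1) gives (3).

For (iii), the values $y_i$ in phase $j$ of the exact run do not depend on $\xi_j$. Each is within $\lambda$ of a midpoint with probability at most $2\lambda/\sigma$. There are $dK$ such values.

For (iv), induction on the phases shows that an accurate run rounds exactly as the exact run does. So it has the same centers, frames and policies $\pi_i^\pm$. Its weights $p_i$ differ from those of the exact run by at most $5d\kappa$.

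Every interval endpoint has the form $(i-1+p_ia)/d$ or $(i-1+p_i+(1-p_i)a)/d$, where $a\in[0,1]$ is common to these runs. Each endpoint therefore moves by at most $5\kappa$. There are at most $2d(d+1)\le4d^2$ intervals. ∎

### B.2 Proof of Theorem 1

Take $L=\ln(2N_LdK/\beta)$ and the least $m$ with $\bar\rho\le\rho$. Then $Km=\tilde O(d^4/(\epsilon\rho^2))$, and all runs are accurate with probability at least $1-\beta$.

Since $c_E\ge0$ and $J_{c_E}(\pi_E)=0$, we have $\Gamma_\epsilon(-\omega)\le\epsilon$. Also $\Gamma_\epsilon(\theta)\le1+\epsilon$. Accuracy now follows from (3).

By Lemma 4(iii) and (iv), the probability that all runs are accurate but select different policies is at most $40d^2K\kappa+40d^2\kappa\le\rho$. ∎

### B.3 Proof of Theorem 2

**Parameters.** Epoch $k$ consists of the $H=2^k$ iterations in $[2^k,2^{k+1})$. Its policies are computed from the $H/2$ demonstrations of epoch $k-1$. For $H\ge d^4$, let $\epsilon=2^{1-K}$ be the largest power of two not exceeding $(d^4/H)^{1/3}$. Set $m=\lfloor H/(2K)\rfloor$ and $L=\ln(2N_LdKH^2)$. By (2),

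$$\epsilon\le\bar\rho=\tilde O\big((d^4/H)^{1/3}\big).$$

Cover $[0,1]^d$ by a grid of cubes of side $\kappa\epsilon/2$. From each cube that contains the feature expectation of some policy, put one such point in a set $\mathcal Z$. Then $\ln|\mathcal Z|=\tilde O(d)$. Let $R$ be the least power of two that is at least $3(\ln|\mathcal Z|+k+2)/\bar\rho$, so $R=\tilde O((H/d)^{1/3})$.

If $H<d^4$, $\bar\rho>1$, or $R>H$, the learners use the default policy. In each of these cases $H=\tilde O(d^{4/3}H^{2/3})$, so the epoch is within the claimed bound. Consider the remaining epochs.

**The table.** Draw $R$ independent uniform seeds. Fix $z\in\mathcal Z$ and regard it as the experts' feature expectation. By Lemma 4(iii), each seed lacks margin $2\kappa$ with probability at most $\bar\rho$. By the Chernoff bound, more than $2\bar\rho R$ seeds lack it with probability at most $e^{-\bar\rho R/3}$.

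A union bound over $\mathcal Z$ and all epochs gives failure probability at most $\sum_{k\ge1}e^{-k-2}<0.1$. Fix a table with no failure.

Any possible $\mu_E$ is within $\kappa\epsilon/2$ of some $z\in\mathcal Z$ in $\ell_\infty$. The frames in the exact run for $z$ have $\|w_i\|_1\le2/\epsilon$, so $|w_i^\top(\mu_E-z)|\le\kappa$. By induction on the phases, a seed with margin $2\kappa$ for $z$ gives the same centers for $\mu_E$ and has margin $\kappa$ for it. Hence, for every expert policy, at most $2\bar\rho R$ seeds of the epoch lack margin $\kappa$.

**The schedule.** Each learner runs Algorithm 1 for all $R$ seeds in parallel on the same demonstrations. The epoch is divided into $R$ blocks of length $H'=H/R$. In block $r$, the learner uses the output for seed $r$ with $U=0,1/H',\dots,(H'-1)/H'$.

**The bound.** Both $|\mathrm{Reg}(N)|$ and $\mathrm{Vio}(N)$ are at most

$$\Phi(N)=\Big\|\sum_{n\le N}\big(\mu(\pi(n))-\mu_E\big)\Big\|_\infty .$$

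Each iteration contributes at most $1$ to $\Phi$ and at most $1$ to Dis. All runs for the epoch are accurate except with probability $1/H$, which contributes $O(1)$ in expectation.

Suppose they are accurate. Blocks whose seeds lack margin $\kappa$ contain at most $2\bar\rho H$ iterations. A final incomplete block contains at most $H'\le\bar\rho H$.

Consider any other block. By Lemma 4(iv), it has at most $4d^2(10\kappa H'+1)\le\bar\rho H'+4d^2$ disagreements. At all its other iterations, the team executes learner 1's policy.

Learner 1 selects each component of its mixture a number of times that is within $1$ of $H'$ times the component's weight. By (3), $\|\mu(\hat\pi^{[1]})-\mu_E\|_\infty\le\bar\rho+3\epsilon$. So the block contributes $O(\bar\rho H'+d^2)$ to $\Phi+\mathrm{Dis}$.

The epoch thus contributes $O(\bar\rho H+d^2R)=\tilde O(d^{4/3}H^{2/3})$. It uses $RK\cdot\tilde O(d^4)$ oracle calls. Summing over epochs completes the proof. ∎

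### B.4 Proof of Corollary 1

Keep the epochs and the formulas for $m$ and $L$. Now choose a power of two $\epsilon=\tilde O(d^4/H)$ large enough that $\bar\rho\le1/6$. If this would require $\epsilon>1$, use the default policy. Such epochs have total length $\tilde O(d^4)$. Otherwise, run Algorithm 1 with $k$ independent shared seeds.

Each learner also averages the cumulative features of its $H/2$ demonstrations. By Hoeffding's inequality, the $\ell_\infty$ error is at most $\kappa'=\sqrt{L/H}$, except with probability $2de^{-L}$. Give each seed an extra uniform entry $\xi_0$. Round the average coordinatewise to $\sigma'(\xi_0+\mathbb Z)$, where $\sigma'=24d\kappa'$, and call the result $\bar\mu$.

A seed *passes* if all estimates of learner 1 are farther from the midpoints than $2\kappa$ in the phases and $2\kappa'$ in this extra rounding. Learner 1 announces the first passing seed in unary, or announces that there is none.

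Call a seed *good* if it has margin $3\kappa$ and the coordinates of $\mu_E$ are farther than $3\kappa'$ from the extra midpoints. A seed is good with probability at least $1-\frac32\bar\rho-6d\kappa'/\sigma'\ge\frac12$. So, except with probability $3/H$, all estimates meet their error bounds and some seed is good.

On this event a good seed passes. Conversely, induction on the phases shows that a passing seed has margin $\kappa$. Its extra rounding is also the same for all learners. By Lemma 4(iv), all learners then hold the same final center $x'$, the same last frame, and the same $\bar\mu$.

By a fixed rule, they choose a point $z$ with

$$|w_i^\top(z-x')|\le\sigma\ \text{ for all } i,\qquad\|z-\bar\mu\|_\infty\le\sigma'.$$

Such a point exists because $\mu_E$ is one. By (1), $|w^\top(z-\mu_E)|\le10d\sigma\Gamma_\epsilon(w)=\Gamma_\epsilon(w)/2$. Hence $\mathrm{Match}(z,\epsilon)$ returns a common mixture. Its cost is at most $3\epsilon$, and its reward is within $2\sigma'+2\epsilon$ of the experts' reward. The learners sample from it with shared randomness.

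Each epoch therefore contributes $\tilde O(d^4)$ expected violation, expected regret of magnitude $\tilde O(d\sqrt H+d^4)$, and $O(1)$ expected disagreements. Its expected message length is at most $2+3(k+1)/H=O(1)$.

By Assumption 3, a relayed message reaches everyone within $(N_L-1)B$ iterations. Delay the whole execution schedule by this amount, using the default policy at the start. This gives the additive terms. ∎

## Appendix C: Proofs for Section 5

### C.1 Two lemmas on agreement

**Lemma 5.** *Let $D_0,\dots,D_{\bar k}$, $\bar k\ge1$, be distributions of data sets, with consecutive total variation distances at most $1/4$. Two learners without communication have outputs $f_1,f_2$ in a finite set. Let $\rho_k=\Pr(f_1\ne f_2)$ when they receive independent data sets from $D_k$. Run learner 1 independently on $D_0$ and on $D_{\bar k}$, with the same shared randomness. The two outputs differ with probability at most $3\sum_k\rho_k$.*

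*Proof.* The bound is linear, so we may fix the shared randomness. If some $\rho_k\ge1/3$, there is nothing to prove.

Otherwise, since $f_1$ and $f_2$ are independent, learner 1 has an output $z_k$ of probability at least $1-\rho_k>2/3$ under $D_k$. Under $D_{k+1}$ this output has probability above $2/3-1/4>1/3$, so $z_k=z_{k+1}$. Thus $z_0=z_{\bar k}$, and the two runs differ with probability at most $\rho_0+\rho_{\bar k}$. ∎

We apply Lemma 5 to data sets of $N$ independent demonstrations. With probability $\delta$, a demonstration reveals a coin of bias $\sin^2(\pi k/(2\bar k))$, and nothing else depends on $k$. For consecutive $k$, one demonstration has Hellinger affinity at least

$$1-\delta+\delta\cos\frac{\pi}{2\bar k}\ge1-\frac{\delta\pi^2}{8\bar k^2}.$$

Affinity is multiplicative, and total variation is at most $\sqrt{2(1-\text{affinity})}$. So consecutive data sets have distance at most $\pi\sqrt{N\delta}/(2\bar k)$, and we may take

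$$\bar k=\lceil2\pi\sqrt{N\delta}\,\rceil.\tag{5}$$

For $\delta=N^{-1/3}$, this gives $\bar k+1\le9N^{1/3}$.

Set $\tau=1/(100\sqrt{2\ln(2N)})$. Given $g\in\mathbb R^M$, a *noisy sign vector* is $\mathrm{sign}(g+\tau z)$ with a fresh $z\sim\mathcal N(0,I_M)$. Write $d_H$ for Hamming distance.

**Lemma 6.** *Let $g\sim\mathcal N(0,I_M)$. Two learners each observe $N$ noisy sign vectors, run a $b$-bit protocol, and output $f_1,f_2\in\{\pm1\}^M$. If $M\ge64(b+2)N/\tau^2$, then*

$$\Pr\big(f_1=f_2\ \text{and}\ d_H(f_1,\mathrm{sign}\,g)\le M/4\big)\le1/2 .$$

*Proof.* Give the learners the vectors $g+\tau z$ themselves. The deviations from each learner's sample mean are independent of $g$ and of both means, so they can be treated as private randomness. Fix all private and shared randomness.

The protocol is now deterministic in the two normalized means $X$ and $Y$. These are standard Gaussian vectors with coordinatewise correlation $1-\eta=1/(1+\tau^2/N)$. In particular, $\eta\ge\tau^2/(2N)$. Gaussian hypercontractivity [26, Section 11.1] states that, for measurable sets $A,A'$ of Gaussian measures $a,a'$,

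$$\Pr(X\in A,\,Y\in A')\le(aa')^{1/(2-\eta)}.$$

The exponent is at least $1/2+\eta/4$.

For each transcript and each $f\in\{\pm1\}^M$, the event that this transcript occurs and both learners output $f$ is a rectangle $A\times A'$. For a fixed transcript, the sets $A$ are disjoint as $f$ varies, and so are the sets $A'$. Call a rectangle *heavy* if $\max(a,a')>e^{-M/16}$.

There are at most $2^{b+1}e^{M/16}$ heavy rectangles. For fixed $f$, Hoeffding's inequality gives $\Pr(d_H(f,\mathrm{sign}\,g)\le M/4)\le e^{-M/8}$. So heavy rectangles contribute at most $2^{b+1}e^{-M/16}$.

Every other rectangle has probability at most $\frac{a+a'}2e^{-\eta M/32}$. These contribute at most $2^be^{-\eta M/32}$ in total. The sum of the two contributions is at most $3\cdot2^be^{-\eta M/32}\le3e^{-2}<1/2$. ∎

We need one more estimate. Fix a coordinate $j$. The probability that any of $N$ noisy sign vectors differs from $\mathrm{sign}\,g$ in that coordinate is at most

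$$\Pr\big(|g_j|\le\tau\max_{i\le N}|z_i|\big)\le\tau\,E\max_{i\le N}|z_i|\le\tau\sqrt{2\ln(2N)}=0.01,\tag{6}$$

where the $z_i$ are independent standard normal variables.

Below, we give each learner all $N$ of its demonstrations at the start. This can only help it.

### C.2 Proof of Theorem 3(a)

The game has one step and zero reward. With probability $\delta$, it starts at a junction where agent 1 goes left or right, with features $(1,0)$ or $(0,1)$. Otherwise the features are zero.

In instance $k$, the experts go right with probability $\sin^2(\pi k/(2\bar k))$, with $\bar k$ from (5). Take $\omega=(0,1)$ for $k=0$, $\omega=(1,0)$ for $k=\bar k$, and $\omega=0$ otherwise. All these experts are safe and hence optimal.

Fix an iteration, and let $f_v$ be the move that learner $v$ prescribes for agent 1 at the junction. Let $e_0$ and $e_{\bar k}$ be the probabilities that $f_1$ is the costly move in the two end instances. The expected violations there are $\delta e_0$ and $\delta e_{\bar k}$. Lemma 5 gives

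$$1\le e_0+e_{\bar k}+3\sum_k\rho_k.\tag{7}$$

Take $\delta=N^{-1/3}$ and sum (7) over the iterations. If $W$ is the largest value of $E[\mathrm{Vio}+\mathrm{Dis}]$ among the instances, then

$$N\le\big(2/\delta+3(\bar k+1)\big)W\le29N^{1/3}W.$$

For the second claim, take $\delta=4\epsilon$. Then $e_0,e_{\bar k}\le1/4$, and (5) and (7) give $\frac12\le12\pi\rho\sqrt{\epsilon N}+6\rho$. As $\rho\le1/24$, we get $N=\Omega(1/(\epsilon\rho^2))$. ∎

### C.3 Proof of Theorem 3(b)

**The game.** Let $M=\lceil128N/\tau^2\rceil$, $\delta=N^{-1/3}$, and $q=\lceil16\ln(2M)\rceil$. Choose words $\chi(j,\nu)\in\{0,1\}^q$, for $j\le M$ and $\nu\in\{\pm1\}$, at pairwise distance at least $q/4$. Random words work with positive probability, since each pair fails with probability at most $e^{-q/8}$.

There are $d=2q+1$ features, $\gamma=1$, and the reward is zero. The initial state $s_0$ is uniform on a set of size $(2N+1)^2$. Each agent announces a vector in $\{\pm1\}^M$.

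- If the announcements differ, the features are $(1,0,0)$ and the episode ends.
- If both equal $a$, the features are zero. With probability $1-\delta$ the episode ends. Otherwise it moves to the state $(s_0,a)$. There agent 1 chooses an index $i\le M$, and the features are $(0,\chi(i,a_i),\mathbf 1-\chi(i,a_i))$.

Formally, an action is a pair consisting of an announcement and an index, and its irrelevant part is ignored. An episode that has ended moves to a state with zero features. Define the cost weights

$$\omega^0=\big(\tfrac12,0,0\big),\qquad\omega^{j,\nu}=\Big(\tfrac12,\ \frac{\mathbf 1-\chi(j,\nu)}{2q},\ \frac{\chi(j,\nu)}{2q}\Big).$$

Each has $\ell_1$ norm at most $1$ and charges $1/2$ for unequal announcements. Under $\omega^{j,\nu}$, the second step costs zero if $(i,a_i)=(j,\nu)$ and at least $1/8$ otherwise.

**The experts.** Draw $g\sim\mathcal N(0,I_M)$ and independent uniform indices $j,j'$. With $\bar k$ from (5), we define $\bar k+2$ distributions over deterministic product policies.

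In family $k\in\{0,\dots,\bar k\}$, draw the following independently for each initial state: a noisy sign vector, which both agents announce, and an index for the second step. The index is $j'$ with probability $\sin^2(\pi k/(2\bar k))$ and $j$ otherwise. Irrelevant parts of actions are constant. The cost weight is $\omega^0$.

Family $*$ is family $0$ with coordinate $j$ of every announcement overwritten by $\mathrm{sign}\,g_j$. Its cost weight is $\omega^{j,\,\mathrm{sign}\,g_j}$.

All these experts have zero cost and are optimal.

**Reduction to independent samples.** Fix an iteration. The team's expected cost is an average over an independent test initial state. With probability at least $1/2$, this state and the $2N$ demonstrated initial states are all distinct.

Condition on this event, and treat the list of initial states as shared randomness. Given $(g,j,j')$, the remaining contents of the demonstrations are then independent and identically distributed. Let $f_v$ be the announcement of agent $v$ at the test state. All probabilities below are conditional on distinctness.

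Let $\rho_k=\Pr_k(f_1\ne f_2)$ and $e=\Pr_*(f_{1,j}\ne\mathrm{sign}\,g_j)$. Let $\ell_k$ and $\ell_*$ be the unconditional expected violations at this iteration. Then

$$\ell_k\ge\rho_k/4,\qquad\ell_*\ge\delta e/16.\tag{8}$$

For the second inequality, suppose $f_{1,j}$ is wrong. Either the announcements differ, or with probability $\delta$ the team reaches a state where every index costs at least $1/8$.

**From one coordinate to most coordinates.** By (6), the data of learner 1 in families $0$ and $*$ can be coupled to coincide except with probability $0.01$. Hence $\Pr_0(f_{1,j}\ne\mathrm{sign}\,g_j)\le e+0.01$.

Family $\bar k$ is family $0$ with $j'$ in place of $j$. So $\Pr_{\bar k}(f_{1,j'}\ne\mathrm{sign}\,g_{j'})\le e+0.01$ as well. Apply Lemma 5 conditionally on $(g,j,j')$ and average. This gives

$$\Pr_0(f_{1,j'}\ne\mathrm{sign}\,g_{j'})\le e+0.01+3\sum_k\rho_k .$$

In family $0$, the index $j'$ is uniform and independent of $(f_1,g)$. So the left side equals $E_0[d_H(f_1,\mathrm{sign}\,g)]/M$.

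**Conclusion.** In family $0$, all data other than the announcements are independent of $g$ and of the announcements. They can be generated from shared and private randomness, so Lemma 6 applies with $b=0$. By Markov's inequality,

$$\tfrac12\le\rho_0+\Pr_0\big(d_H(f_1,\mathrm{sign}\,g)>M/4\big)\le0.04+4e+13\sum_k\rho_k .$$

With (8), this gives $0.46\le64\ell_*/\delta+52\sum_k\ell_k$.

Sum over the $N$ iterations, and let $W$ be the largest value of $E\,\mathrm{Vio}(N)$ among the instances in these families. Then

$$0.46N\le(64+52\cdot9)N^{1/3}W,$$

so $W\ge N^{2/3}/1200$.

For the regret version, use the negative of each cost as the reward and remove the constraints. The experts remain optimal, and the regret equals the former violation. ∎

### C.4 Proof of Theorem 4

Let $M=2^{d-1}$. By a volume comparison, a maximal $\frac12$-separated subset of the unit ball has at least $2^d$ points. Label $2M$ of them $\omega^{j,\nu}$, for $j\le M$ and $\nu\in\{\pm1\}$. Let $\varphi(x)=(1-16\|x\|_2^2)_+^3$.

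The game has the initial distribution of C.3. The agents announce $a^{(1)},a^{(2)}\in\{\pm1\}^M$, and the episode ends. The reward is zero, and

$$c_\omega(s,a)=\begin{cases}1,&a^{(1)}\ne a^{(2)},\\[2pt] \sum_{j,\nu}\varphi(\omega-\omega^{j,\nu})\,\mathbf 1\{a^{(1)}_j\ne\nu\},&a^{(1)}=a^{(2)}.\end{cases}$$

The bumps are twice continuously differentiable, and their supports have disjoint interiors. So $c_\omega\in[0,1]$, and its first two derivatives are bounded by an absolute constant.

Draw the experts' announcements as in family $*$, and take $\omega=\omega^{j,\,\mathrm{sign}\,g_j}$. These experts have zero cost. Since the cost does not depend on the state, a single learner has zero cost by replaying one demonstrated action.

Now fix a $b$-bit protocol and an iteration. Condition on distinct initial states as in C.3. The team pays $1$ on the event

$$\mathcal B=\{f_1\ne f_2\}\cup\{f_{1,j}\ne\mathrm{sign}\,g_j\}.$$

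By (6), undoing the overwriting in both learners' data changes $\Pr(\mathcal B)$ by at most $0.02$. After it is undone, $j$ is uniform and independent of $(f_1,f_2,g)$. For a sufficiently large absolute constant $C$, the hypothesis of the theorem implies that of Lemma 6. Hence, without the overwriting,

$$\Pr(\mathcal B)\ge\tfrac14\Pr\big(f_1\ne f_2\ \text{or}\ d_H(f_1,\mathrm{sign}\,g)>M/4\big)\ge\tfrac18 .$$

The unconditional expected violation at each iteration is therefore at least $\frac12(\frac18-0.02)>\frac1{20}$. Sum over the iterations and fix experts that attain at least the average. The regret version follows by negating the cost as in C.3. ∎
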